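\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathrsfs,esint,enumitem,hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{definition}[theo]{Definition}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cE}{\mathscr{E}}
\newcommand{\cF}{\mathscr{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\DL}{\mathscr{D}^{(\mathrm{Lie})}}
\newcommand{\DF}{\mathscr{D}^{(\mathrm{Flows})}}
\newcommand{\p}{\partial}
\newcommand{\ve}{\varepsilon}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dv}{div}

\title[Frobenius, Rashevski\u\i\ and Chow in Sobolev classes]{On the theorems of Frobenius, Rashevski\u\i\ and Chow\\ for Sobolev vector fields}
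\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that an involutive distribution on $\bR^n$ of rank $k$ and class $W^{1,p}$, $p>k$, is tangent to a foliation of almost all of $\bR^n$ by $C^1$ leaves. No bound on divergences is needed, and the statement is false for $p=k\geq 2$. We then consider bounded Sobolev vector fields with bounded divergence whose iterated brackets, up to some length, are of class $W^{1,2}$ and uniformly span such a distribution. We show that the orbits of their DiPerna--Lions flows coincide with the leaves up to null sets. If the brackets uniformly span $\bR^n$, any two points outside a null set are joined exactly by finitely many arcs of the flows. In contrast, Chow's version of the theorem and Sussmann's Orbit Theorem fail. For each $s\in(0,1]$ there are two divergence free fields on $\bR^3$, of class $W^{1,q}$ for all $q<\infty$, whose transforms under the flows span a distribution of rank $2$, while almost every orbit has Hausdorff dimension $2+s$.
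\end{abstract}
\maketitle

\section{Introduction}
Given a family of smooth vector fields, the set of the points that can be reached from a fixed one by following their flows is described by two classical results. According to Rashevski\u\i\ \cite{Ra}, {\it if the distribution $\DL$ spanned by the fields and by their iterated Lie brackets has constant rank, these sets are its maximal integral leaves}. According to Chow \cite{Ch}, in the form completed by Sussmann \cite{Su}, {\it they are the maximal integral leaves of the distribution $\DF$ spanned by the transforms of the fields under compositions of the flows}. Giannotti, Spiro and Zoppello \cite{GSZ} have drawn attention to the difference between the two statements. The second is stronger and the first is easier to use, and they give a quantitative proof of the first with a view to fields of lower regularity.

In this paper we study both statements in the class of DiPerna and Lions \cite{DL}, that is, for Sobolev fields with bounded divergence. Such fields have flows, but the flows are defined only almost everywhere and may be neither continuous nor weakly differentiable. It turns out that here the two theorems part company.

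On the one hand, much is known when the flows are continuous. The Frobenius Theorem holds for Lipschitz \cite{Si,MM} and log-Lipschitz \cite{Yao} distributions, and the bracket generating case has been treated with set-valued brackets (see \cite{FGR} and its references). On the other hand, in Sobolev classes the work closest to ours concerns two extreme situations. For commuting fields with bounded divergence, commutation of the flows was studied in \cite{CT,RST}, and it was proved by Bianchini and Talamini \cite{BT} for bounded $W^{1,2}$ fields. For bracket generating families, Kryzhevich, Stepanov and Trevisan \cite{KST} obtained what they call a very weak version of the Chow--Rashevski\u\i\ Theorem, and explained why the classical proof has no direct extension. We also mention Mardare's existence theorem \cite{Ma} for {\it linear} Pfaff systems with $L^p$ coefficients.

We prove three results, which are stated in full in \S\ref{statements}.

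\smallskip
\noindent (1) {\it An involutive distribution of rank $k$ and class $W^{1,p}$, $p>k$, is tangent to an essentially unique maximal foliation of almost all of $\bR^n$ by $C^1$ leaves} (Theorem \ref{Frob}). The exponent is compared with the rank and not with $n$, so the distribution may be discontinuous everywhere. Nothing is assumed on divergences, so the DiPerna--Lions theory need not apply to its sections.

\smallskip
\noindent (2) {\it If the brackets of length at most $\mu$ of some bounded Sobolev fields with bounded divergence are of class $W^{1,2}$ and uniformly span either such a distribution or the whole tangent bundle, then the orbits of the flows are the leaves, up to null sets} (Theorem \ref{Rash}). Points are joined exactly, by finitely many arcs. There is also a version for $W^{1,1}$ brackets that are locally bounded together with their divergences.

\smallskip
\noindent (3) {\it The theorem of Chow and Sussmann is false, even for divergence free fields that belong to $W^{1,q}_\loc$ for all $q<\infty$} (Theorem \ref{Counter}). In $\bR^3$, with $\DF$ of constant rank $2$, the orbits may have any Hausdorff dimension in $(2,3]$, and a single orbit may have full measure.

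\smallskip
The positive results rest on Lemma \ref{tubes}. There we run a Picard iteration in which the coefficients are averaged at finer and finer scales, and we stop it when it meets a tube where their gradient is large. The stopped tubes are almost parallel, so a Vitali argument shows that few initial data are lost. A related covering argument, along mollified trajectories of incompressible flows, appears in \cite{Yan}. The counterexample uses the fact, known from \cite{ACM}, that a Sobolev flow can collapse a segment to a point.

The paper is organised as follows. In \S\ref{prelim} we define paths and leaves in the Sobolev setting, and in \S\ref{statements} we state the three theorems. They are proved in \S\ref{proofFrob}, \S\ref{proofRash} and \S\ref{proofCounter}, respectively.

\section{Paths and leaves in the Sobolev setting}\label{prelim}
We work in $\bR^n$. We write $|A|$ for the Lebesgue measure of $A$, $B_R$ for the ball of radius $R$ about the origin, and $w_\ve$ for a standard mollification of $w$. A set is {\it conull} if its complement has measure zero. Borel representatives of all maps are fixed, and $[X,Y]:=DY\,X-DX\,Y$ is computed almost everywhere. Recall that two Sobolev maps which agree on a measurable set have the same gradient a.e.\ on it.

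\subsection{DiPerna--Lions fields and their flows}
For a field $Y\in W^{1,1}_\loc$ and a bounded function $w$ on an open set, $Yw$ denotes the distribution $\dv(wY)-w\dv Y$. A {\it DiPerna--Lions field} is a bounded field $X\in W^{1,1}_\loc(\bR^n;\bR^n)$ with $\dv X\in L^\infty$. We use the following facts from \cite{DL,Am}.
\begin{itemize}[leftmargin=32pt]
\item[(F1)] If $Y\in W^{1,q}_\loc$, $1\le q<\infty$, and $w$ is bounded, then $Y\cdot\nabla w_\ve-(Yw)_\ve\to0$ in $L^q_\loc$. Hence, if $Yw\in L^1_\loc$, then $Y\beta(w)=\beta'(w)\,Yw$ for all $\beta\in C^1(\bR)$.
\item[(F2)] A DiPerna--Lions field $X$ has a Borel flow $\Phi^X_t(z)$, continuous in $t$ and with $\Phi^X_0=\mathrm{Id}$, such that $t\mapsto\Phi^X_t(z)$ is an integral curve of $X$ for a.e.\ $z$. The image of the Lebesgue measure under $\Phi^X_t$ has density between $e^{-C|t|}$ and $e^{C|t|}$. For all $s,t$ one has $\Phi^X_{s+t}=\Phi^X_s\circ\Phi^X_t$ a.e. If $w$ is bounded, $v=w\circ\Phi^X_t$ solves $\p_tv=Xv$.
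\item[(F3)] Let $t\mapsto\gamma_t(z)$, $z\in K$, be a measurable family of integral curves of $X$ on a time interval containing $0$, with $\gamma_0(z)=z$. If the images under the $\gamma_t$ of the Lebesgue measure on $K$ have uniformly bounded densities, then these curves are the trajectories of $\Phi^X$ for a.e.\ $z\in K$.
\end{itemize}

\begin{lem}\label{invariance}
Let $X$ be a DiPerna--Lions field, $V$ an open set and $w\in L^\infty(V)$. Then $Xw=0$ in $V$ if and only if, for each $t$, one has $w(\Phi^X_t(z))=w(z)$ for a.e.\ $z$ whose trajectory stays in $V$ between the times $0$ and $t$.
\end{lem}
\begin{proof}
If $Xw=0$, we let $\ve\to0$ in
$w_\ve(\Phi^X_t(z))-w_\ve(z)=\int_0^t(X\cdot\nabla w_\ve)(\Phi^X_s(z))\,ds$,
using (F1) and (F2) on the set of the $z$ whose arcs lie in a given compact subset of $V$. Conversely, extend $w$ by zero. On each $V'\Subset V$ the solution $w\circ\Phi^X_t$ of $\p_tv=Xv$ equals $w$ for small $|t|$, so $Xw=0$ there.
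\end{proof}

\subsection{Paths and orbits}
Let $\cF=\{X_1,\dots,X_m\}$ be a family of DiPerna--Lions fields, with flows $\Phi^i$. Since the flows are determined only almost everywhere, we keep track of the points where one switches from a flow to another.

\begin{definition}
Let $\Omega$ be a conull Borel set. An {\it $\cF$-path with corners in $\Omega$} is given by points $z_0,\dots,z_N\in\Omega$, indices $i_1,\dots,i_N$ and real times $t_1,\dots,t_N$ such that, for each $j$, the curve $s\mapsto\Phi^{i_j}_s(z_{j-1})$ is an integral curve of $X_{i_j}$ and
$$\Phi^{i_j}_s(z_j)=\Phi^{i_j}_{s+t_j}(z_{j-1})\qquad\text{for all } s\in\bR .$$
The {\it orbit} $\cO_\Omega(z)$ is the set of the endpoints $z_N$ of such paths with $z_0=z$.
\end{definition}

The orbits are the classes of an equivalence relation on $\Omega$. This relation is analytic, hence universally measurable. By (F2), for any fixed indices and times,
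\begin{equation}\label{generic}
\text{\it the points $z_j=\Phi^{i_j}_{t_j}(z_{j-1})$ form an $\cF$-path with corners in $\Omega$ for a.e.\ $z_0$.}
\end{equation}

\subsection{Sobolev distributions and their foliations}
A {\it distribution of rank $k$ and class $W^{1,p}$} is a field $\cE$ of $k$-planes whose orthogonal projection $P:\bR^n\to\bR^{n\times n}$ is in $W^{1,p}_\loc$. It is {\it involutive} if $[Y,Z]\in\cE$ a.e.\ for all its bounded sections $Y,Z\in W^{1,p}_\loc$.

\begin{definition}
Let $1\le k<n$ and $d=n-k$. A {\it box of radius $r$} for $\cE$ is, after a permutation of the coordinates, a bi-Lipschitz embedding
$$U:B\times K\longrightarrow\bR^k\times\bR^d,\qquad U(x,y)=(x,u(x,y)),$$
where $B\subset\bR^k$ is an open ball of radius $r$ and $K\subset\bR^d$ is compact, such that each {\it plaque} $U(B\times\{y\})$ is tangent to $\cE$ at $\cH^k$-almost all of its points. The {\it inner half} of a plaque is its part over the concentric ball of radius $r/2$.

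An {\it almost everywhere foliation} of $\cE$ is a countable family of boxes whose plaques are of class $C^1$, cover a conull set, and pairwise intersect in sets that are open in both plaques. A {\it leaf} is the union of all the plaques that are linked to a given one by finite chains of intersecting plaques. The foliation is {\it maximal} if, for every box for $\cE$, almost every plaque is contained in a leaf.
\end{definition}

A plaque of a foliation meets at most countably many others. Thus each leaf is a countable union of plaques and a connected, injectively immersed $C^1$ submanifold. Moreover, by Fubini's Theorem, the plaques that meet a null family of plaques form again a null family. Therefore
\begin{equation}\label{saturation}
\text{\it a property of a.e.\ plaque holds for all plaques of the leaf of a.e.\ point.}
\end{equation}
In particular, two maximal foliations of $\cE$ have the same leaf through a.e.\ point, and we may speak of {\it the leaves of $\cE$}. If $k=n$, we agree that the only leaf is $\bR^n$.

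\section{Families of uniform $\mu$-type and the main results}\label{statements}
\subsection{The Frobenius Theorem}
\begin{theo}\label{Frob}
Let $1\le k<n$ and $k<p<\infty$. Every involutive distribution of rank $k$ and class $W^{1,p}$ on $\bR^n$ has a maximal almost everywhere foliation whose plaques are graphs of $W^{2,p}$ maps. It can be chosen so that, for $R\in\bN$ and $r=1,\frac12,\frac14,\dots$, the set $N_{R,r}$ of the points of $B_R$ that lie in the inner half of no plaque of radius $r$ satisfies
\begin{equation}\label{lost}
|N_{R,r}|\le C_R\,r^p ,
\end{equation}
with $C_R$ independent of $r$.
\end{theo}

\begin{rem}
The statement fails for $p=k\ge2$. Cut off the function $x_1\sin\log\big|\log|x|\big|$ to a small neighbourhood of $0\in\bR^k$, and add its translates to a dense set of points with rapidly decreasing coefficients. The sum is a Lipschitz function $\psi\in W^{2,k}$ which is $C^1$ on no ball. The fields $\p_{x_a}+(\p_{x_a}\psi)\,\p_y$ span an involutive distribution of class $W^{1,k}$ on $\bR^{k+1}$. A $C^1$ integral manifold would locally be the graph of $\psi$ plus a constant, so there is none.
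\end{rem}

\subsection{Rashevski\u\i's Theorem}
For $I=(i_1,\dots,i_r)$ we set $|I|=r$ and $X_I=[X_{i_1},[\dots,[X_{i_{r-1}},X_{i_r}]\dots]]$. The next definition adapts the one in \cite{GSZ}.

\begin{definition}\label{uniform}
A family $\cF=\{X_1,\dots,X_m\}$ of DiPerna--Lions fields is {\it of uniform $\mu$-type and rank $k\geq1$} if the following conditions hold.
\begin{itemize}[leftmargin=25pt]
\item[(i)] The fields $X_I$, $1\le|I|\le\mu$, are all in $W^{1,2}_\loc$; or else they are all in $W^{1,1}_\loc\cap L^\infty_\loc$ and have locally bounded divergence.
\item[(ii)] They span a.e.\ a field of $k$-planes $\DL$, and for each $R$ there is $c>0$ such that
$\sum_{|I|\le\mu}(X_I(z)\cdot v)^2\ge c|v|^2$ for a.e.\ $z\in B_R$ and all $v\in\DL_z$.
\item[(iii)] If $k<n$, then $\DL$ is involutive and of class $W^{1,p}$ for some finite $p>k$.
\end{itemize}
If $k=n$, the family is called {\it bracket generating}.
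\end{definition}

By the Gagliardo--Nirenberg inequalities, (i) holds whenever the $X_i$ are in $W^{\mu,2}_\loc$. For $n\ge2\mu$ such fields need not be continuous.

\begin{theo}\label{Rash}
Let $\cF$ be of uniform $\mu$-type.
\begin{itemize}[leftmargin=25pt]
\item[(a)] There is a conull Borel set $\Omega_*$ such that every $\cF$-path with corners in $\Omega_*$ lies in a single leaf of $\DL$.
\item[(b)] For every conull Borel set $\Omega$ there is a conull set $\Omega'$ such that any two points of $\Omega'$ on the same leaf are joined by an $\cF$-path with corners in $\Omega$.
\end{itemize}
In particular, if $\cF$ is bracket generating, then for every such $\Omega$ one orbit is conull.
\end{theo}

\subsection{The failure of Chow's Theorem}
Call a map {\it Lusin--Lipschitz} if almost all of its domain is covered by countably many compact sets on each of which it is Lipschitz. On each of them it has a.e.\ a differential, namely that of a Lipschitz extension. The chain rule holds a.e.\ for such maps, provided that the inner map pulls null sets back to null sets.

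By Lemma \ref{lusin} below, every composition $\Psi$ of flows of $\cF$ is Lusin--Lipschitz, with invertible differential. Hence $\Psi^*Y:=(D\Psi)^{-1}\,Y\circ\Psi$ is defined a.e.\ for every measurable field $Y$. We let $\DF_z$ be the span of the vectors $\Psi^*X_i(z)$, where $\Psi$ runs through the compositions with rational times. We shall see that allowing any other real times changes nothing almost everywhere.

\begin{theo}\label{Counter}
For each $s\in(0,1]$ there is a pair $\cF=\{X,Y\}$ of bounded divergence free fields on $\bR^3$, with $Y$ smooth and $X\in W^{1,q}_\loc$ for all $q<\infty$, such that:
\begin{itemize}[leftmargin=25pt]
\item[(a)] $\DF$ has rank $2$ almost everywhere;
\item[(b)] there is a conull Borel set $\Omega_*$ such that, for every conull Borel set $\Omega\subset\Omega_*$, the orbit $\cO_\Omega(z)$ has Hausdorff dimension $2+s$ for a.e.\ $z$;
\item[(c)] if $s=1$, then for every conull Borel set $\Omega$ one orbit is conull.
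\end{itemize}
\end{theo}

\section{Proof of Theorem \ref{Frob}}\label{proofFrob}
We first solve an integral equation, for which involutivity plays no role. Then we show that, in the involutive case, its solutions are integral manifolds.

\subsection{A lemma on integral equations with Sobolev coefficients}
\begin{lem}\label{tubes}
Let $1\le p<\infty$, let $B\subset\bR^k$ be a ball of radius $r$, and let $\cT:L^p(B;\bR^{d\times k})\to C(\overline B;\bR^d)$ be a linear operator with
\begin{equation}\label{Tbound}
\|\cT\omega\|_\infty\le A\,r\Big(\fint_B|\omega|^p\Big)^{1/p}.
\end{equation}
Let $f:B\times\bR^d\to\bR^{d\times k}$ be bounded and of class $W^{1,1}_\loc$, with $|D_yf|\le G$ for some $G\in L^p(B\times\bR^d)$. If $0<\delta\le\delta_o(A,k,d)$, there are a closed set $K\subset\bR^d$ and a continuous map $u:\overline B\times K\to\bR^d$ such that:
\begin{itemize}[leftmargin=25pt]
\item[(i)] $|\bR^d\setminus K|\le C\,r^{p-k}\int_{\{rG>\delta/2\}}G^p$, where $C=C(k,d,p,\delta)$;
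\item[(ii)] $|u(x,y)-y|\le Ar\|f\|_\infty$ and $|u(x,y)-u(x,y')-(y-y')|\le\frac15|y-y'|$;
\item[(iii)] for a.e.\ $y\in K$ the map $v=u(\cdot,y)$ satisfies
$$v=y+\cT[f(\cdot,v)],\qquad \fint_B\big(rG(x,v(x))\big)^p\,dx\le\delta^p .$$
\end{itemize}
\end{lem}
\begin{proof}
Let $f^\ve(x,y)$ be the mean of $f(x,\cdot)$ on the ball $B(y,\ve)\subset\bR^d$. Put $\ve_0=50Ar(1+\|f\|_\infty)$ and $\ve_j=2^{-j}\ve_0$. For $y\in\bR^d$ define maps $u^y_j$ on $\overline B$ and numbers $e_j(y)\geq0$ by
$$u^y_0=y,\qquad u^y_{j+1}=y+\cT[f^{\ve_j}(\cdot,u^y_j)],\qquad
e_j(y)^p=\fint_B\fint_{B(u^y_j(x),4\ve_j)}\big(rG(x,\zeta)\big)^p\,d\zeta\,dx .$$
They depend continuously on $y$, and
\begin{equation}\label{crude}
\|u^y_j-y\|_\infty\le Ar\|f\|_\infty\le\ve_0/50 .
\end{equation}
Let $J(y)$ be the first $j$ with $e_j(y)>\delta$, and $J(y)=\infty$ if there is none. The set $K=\{J=\infty\}$ is closed.

Suppose that $j<J(y)$, that $\|v-u^y_j\|_\infty\le2\ve_j$ and that $\ve\in\{\ve_j,\ve_{j+1}\}$. Both $B(v(x),\ve)$ and $B(u^y_j(x),\ve_j)$ lie in $B(u^y_j(x),4\ve_j)$. By the Poincar\'e inequality, the means of $f(x,\cdot)$ on the first two balls differ by at most $C\ve_j$ times the mean of $G(x,\cdot)$ on the third. Hence, by \eqref{Tbound} and Jensen's inequality, if $\delta_o$ is small,
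\begin{equation}\label{basic}
\big\|\cT[f^\ve(\cdot,v)]-\cT[f^{\ve_j}(\cdot,u^y_j)]\big\|_\infty\le CA\,\ve_j\,e_j(y)\le\ve_{j+1}/50 .
\end{equation}
We claim that, for all integers $j\le J(y)$ and all $y'$ with $|y-y'|\le\ve_j$,
\begin{equation}\label{induction}
\|u^y_{j+1}-u^y_j\|_\infty\le\frac{\ve_j}{50},\qquad
\|u^y_j-u^{y'}_j-(y-y')\|_\infty\le\frac{\ve_j}{50}.
\end{equation}
For $j=0$ this is clear. To pass from $j<J(y)$ to $j+1$, apply \eqref{basic} with $(v,\ve)=(u^y_{j+1},\ve_{j+1})$ for the first inequality, and with $(v,\ve)=(u^{y'}_j,\ve_j)$ for the second.

Next we compare iterates of different scales. If $a\le J(y)$ and $a'\le J(y')$ are integers with $\ve_a,\ve_{a'}\le|y-y'|$, then
\begin{equation}\label{parallel}
\|u^y_a-u^{y'}_{a'}-(y-y')\|_\infty\le\tfrac15|y-y'| .
\end{equation}
If $|y-y'|>\ve_0$, this follows from \eqref{crude}. Otherwise choose $j$ with $\ve_j/2<|y-y'|\le\ve_j$, so that $j\le a,a'$. By \eqref{induction}, the maps $u^y_a$ and $u^{y'}_{a'}$ are within $\ve_j/25$ of $u^y_j$ and $u^{y'}_j$, respectively. So the left side of \eqref{parallel} is at most $2\ve_j/25+\ve_j/50=\ve_j/10$, as required.

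We now prove (i). For $y\notin K$ put $\ve(y)=\ve_{J(y)}$ and consider the tube
$$Q_y=\big\{(x,\zeta)\in B\times\bR^d:\ |\zeta-u^y_{J(y)}(x)|<4\ve(y)\big\}.$$
The mean of $(rG)^p$ on $Q_y$ exceeds $\delta^p$, and the set $\{rG\le\delta/2\}$ contributes at most $\delta^p/2$ to it. Thus
$$\ve(y)^d\le C\,r^{p-k}\int_{Q_y\cap\{rG>\delta/2\}}G^p .$$
By Vitali's Lemma there are countably many $y_i\notin K$ such that the balls $B(y_i,5\ve(y_i))$ are disjoint and $|\bR^d\setminus K|\le C\sum_i\ve(y_i)^d$. For $i\neq l$, by \eqref{parallel}, the centres of the slices of $Q_{y_i}$ and $Q_{y_l}$ over any $x$ are at distance at least $\frac45|y_i-y_l|\ge4\ve(y_i)+4\ve(y_l)$. So these tubes are disjoint, and (i) follows by summation.

For $y\in K$, by \eqref{induction}, the maps $u^y_j$ converge to a map $u(\cdot,y)$ with $\|u^y_j-u(\cdot,y)\|_\infty\le\ve_j/25$. Claim (ii) follows from \eqref{crude} and \eqref{parallel}. By (ii) and Fubini's Theorem, the map $(x,y)\mapsto(x,u(x,y))$ pulls null sets back to null sets. Hence, for a.e.\ $(x,y)\in B\times K$, the point $u(x,y)$ is a Lebesgue point of $f(x,\cdot)$ and of $G(x,\cdot)^p$. We obtain (iii) by letting $j\to\infty$ in the definitions of $u^y_{j+1}$ and $e_j(y)$, using dominated convergence and Fatou's Lemma.
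\end{proof}

\subsection{Proof of Theorem \ref{Frob}}\label{construction}
We take as $\cT$ the homotopy operator of Iwaniec and Lutoborski \cite[\S4]{IL}, fixed on the unit ball and transferred to $B$ by scaling. It lowers the degree of differential forms by one and maps $L^q(B)$ to $W^{1,q}(B)$ for $1<q<\infty$. It satisfies
$$|\cT\omega(x)|\le C\int_B\frac{|\omega(x')|}{|x-x'|^{k-1}}\,dx',\qquad \omega=d\cT\omega+\cT d\omega ,$$
the latter for $1$-forms $\omega\in W^{1,q}$. By H\"older's inequality, \eqref{Tbound} holds on $1$-forms and $2$-forms for every exponent larger than $k$, and by density $\cT\omega$ is then continuous. We identify $\bR^{d\times k}$-valued maps with $\bR^d$-valued $1$-forms.

\smallskip
{\it Step 1. The integral equation.} For each choice $\sigma$ of $k$ coordinates, let $\Gamma_\sigma\subset\bR^{n\times n}$ be the compact set of the projections onto those planes that are graphs over these coordinates, with a slope matrix having entries in $[-1,1]$. Choosing a largest Pl\"ucker coordinate, one sees that the $\Gamma_\sigma$ cover the Grassmannian. Fix $\eta>0$ and smooth compactly supported maps $F_\sigma:\bR^{n\times n}\to\bR^{d\times k}$ such that each $k$-plane whose projection $P'$ is within $\eta$ of $\Gamma_\sigma$ is the graph with slope $F_\sigma(P')$.

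Fix $R$, $\sigma$ and a ball $B\subset\bR^k$ of radius $r\le1$. Let $P$ be the projection onto the given distribution $\cE$, and let $\chi\in C^\infty_c(\bR^n)$ equal $1$ on $B_{R+C_o}$, for a large constant $C_o$. Put
$$\widetilde P=\chi P,\qquad f=F_\sigma(\widetilde P),\qquad Y_a=\p_{x_a}+f_a\cdot\nabla_y\quad(1\le a\le k),$$
where $f_a$ is the $a$-th column of $f$. Let $G=C|D\widetilde P|\in L^p(\bR^n)$, with $C\geq1$ such that $|Df|\le G$. We apply Lemma \ref{tubes}, with a small $\delta$ depending only on $n,k,p$. By (ii), if $C_o$ is large, every graph of a map $u(\cdot,y)$ that meets $B_R$ lies in $B_{R+C_o}$.

\smallskip
{\it Step 2. Solutions are integral manifolds.} For a.e.\ $y\in K$, the map $v=u(\cdot,y)$ is in $W^{1,q}(B)$ for all $q<\infty$, by (iii). Approximate $\widetilde P$ in $W^{1,p}$ by a rapidly convergent sequence of smooth maps. By (ii), for a.e.\ $y$ these maps and their gradients converge in $L^p(B)$ along the graph of $v$. Therefore $\widetilde P(\cdot,v)$ and $\omega:=f(\cdot,v)$ are in $W^{1,q}(B)$ for all $q<p$, and the chain rule holds for them.

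Let $\xi=dv-\omega$. By (iii), $\xi=-\cT d\omega$. This form is bounded, since $d\omega\in L^q$ for some $q>k$. The chain rule gives
\begin{equation}\label{curvature}
(d\omega)_{ab}=R_{ab}+(D_yf_b)\,\xi_a-(D_yf_a)\,\xi_b,\qquad\text{where } [Y_a,Y_b]=R_{ab}\cdot\nabla_y ,
\end{equation}
and $R_{ab}$, $D_yf$ are evaluated on the graph. Since $|R_{ab}|\le CG$, from \eqref{Tbound} and (iii) we get $\|\xi\|_\infty\le C\delta(1+\|\xi\|_\infty)$. So $\|\xi\|_\infty\le1$ if $\delta$ is small, and $|dv|\le C$. By (iii) and Morrey's inequality, the essential oscillation of $\widetilde P(\cdot,v)$ on $B$ is then at most $C\delta\le\eta$.

We retain those $y$ whose graph meets $B_R\cap\{P\in\Gamma_\sigma\}$ in a set of positive $\cH^k$-measure. Almost all of such a graph lies in the set
$$Z=\{z\in B_{R+C_o}:\ \operatorname{dist}(P(z),\Gamma_\sigma)\le\eta\}.$$
On $Z$ the fields $Y_a$ span $\cE$ and coincide with the sections $PY_a$. Hence $[Y_a,Y_b]\in\cE$ a.e.\ on $Z$. Since this bracket has no $x$-components, it vanishes a.e.\ on $Z$. So, for a.e.\ retained $y$, the term $R_{ab}$ drops out of \eqref{curvature}. Then $\|\xi\|_\infty\le C\delta\|\xi\|_\infty$, which forces $\xi=0$. Thus $dv=f(\cdot,v)$, and the graph of $v$ is a.e.\ tangent to $\cE$. Exhausting almost all retained parameters by compact sets, we obtain countably many boxes of radius $r$.

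\smallskip
{\it Step 3. The estimate \eqref{lost}.} Fix $x\in B$. By (ii) and Kirszbraun's Theorem, $u(x,\cdot)$ extends to the sum of the identity and a $\frac15$-Lipschitz map, which is a bijection of $\bR^d$. Hence $|\bR^d\setminus u(x,K)|\le(6/5)^d\,|\bR^d\setminus K|$. By (i), the graphs cover $B\times\bR^d$ except for a set of measure at most $Cr^p\int_{B\times\bR^d}G^p$. The graphs that were not retained meet $B_R\cap\{P\in\Gamma_\sigma\}$ in a null set altogether.

Now let $B$ run through a family of balls of radius $r$, with bounded overlap, whose concentric halves cover $\bR^k$, and let $\sigma$ vary. Summing, we get \eqref{lost}. We collect the boxes obtained for all $R\in\bN$ and $r=2^{-j}$. Their plaques cover a conull set.

\smallskip
{\it Step 4. The plaques fit together.} For $p>1$, Sobolev maps are characterised by a pointwise inequality \cite{Ha}. In particular, there is a Borel function $g\in L^p_\loc$, with values in $[0,\infty]$, such that
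\begin{equation}\label{hajlasz}
|P(z)-P(z')|\le|z-z'|\,\big(g(z)+g(z')\big)\qquad\text{for } 0<|z-z'|\le1 .
\end{equation}
Call a plaque $S$ {\it tame} if $\int_Sg^p\,d\cH^k<\infty$. In any box almost every plaque is tame, so we may arrange that all our plaques are. The slope of a tame plaque is a Lipschitz function of $P$. By \eqref{hajlasz} and the same characterisation, it is of class $W^{1,p}$. So the plaque is the graph of a $W^{2,p}$ map, and it is $C^1$ because $p>k$.

Let two tame plaques $S,S'$ pass through $z$. For small $\rho$, each has a point within distance $\rho$ of $z$ where it is tangent to $\cE$ and $g\le C\rho^{-k/p}$. Letting $\rho\to0$ in \eqref{hajlasz} for these two points, we get $T_zS=T_zS'$. So near $z$ the two plaques are graphs of $C^1$ maps $v,v'$ on the same ball of small radius $\rho$, and $v,v'$ agree at its centre. By \eqref{hajlasz},
$$|dv-dv'|\le C|v-v'|\,\big(g(\cdot,v)+g(\cdot,v')\big).$$
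Morrey's inequality gives $\|v-v'\|_\infty\le C\rho^{1-k/p}\|v-v'\|_\infty$, with $C$ independent of $\rho$. Hence $v=v'$ for small $\rho$. Thus $S\cap S'$ is open in both plaques, and our boxes form an almost everywhere foliation.

\smallskip
{\it Step 5. Maximality.} Take any box for $\cE$, with plaques $S_y\subset B_R$. By \eqref{lost},
$$\int\sum_j2^{jk}\,\cH^k(S_y\cap N_{R,2^{-j}})\,dy\le C\sum_j2^{j(k-p)}<\infty .$$
So for a.e.\ $y$ the plaque $S_y$ is tame and $\cH^k(S_y\cap N_{R,r})=o(r^k)$. For small $r$, each of its points then belongs to a connected set $S^o\subset S_y$ of diameter less than $r/2$ that meets the inner half of one of our plaques $S$ of radius $r$. The set $S^o\cap S$ is open in $S^o$ by Step 4. It is also closed in $S^o$, because $S^o$ stays in the slab over which $S$ is a graph. Hence $S^o\subset S$. So the connected set $S_y$ is covered by plaques, each meeting it in an open subset, and it lies in one leaf. \qed

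\section{Proof of Theorem \ref{Rash}}\label{proofRash}
\subsection{Two lemmas on the flows}
For $W^{1,p}$ fields with $p>1$, the Lipschitz estimate in the next lemma is due to \cite{ALM,CD}. The linearised equation was obtained, for a weaker notion of differential, in \cite{LL}. We need the case $p=1$, which follows from Lemma \ref{tubes}.

\begin{lem}\label{lusin}
Let $X$ be a DiPerna--Lions field with flow $\Phi$. For all $R,T,\eta>0$ there is a compact set $K\subset B_R$, with $|B_R\setminus K|<\eta$, on which the maps $\Phi_t$, $|t|\le T$, are uniformly bi-Lipschitz. For each $t$, the differential $D\Phi_t(z)$ equals a.e.\ the solution $M_t(z)$ of
\begin{equation}\label{linear}
M_t(z)=\mathrm{Id}+\int_0^tDX(\Phi_s(z))\,M_s(z)\,ds .
\end{equation}
\end{lem}
\begin{proof}
Let $\chi$ be a cut-off function equal to $1$ on a ball much larger than the one swept by $B_R$ in time $T$. We apply Lemma \ref{tubes} with
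$$k=p=1,\quad d=n,\quad B=(-r,r),\quad \cT\omega(t)=\int_0^t\omega,\quad f(t,z)=(\chi X)(z),\quad G=|D(\chi X)| .$$
Since $G\in L^1(\bR^n)$, the resulting set $K_r$ satisfies
$$|\bR^n\setminus K_r|\le Cr\int_{\{G>\delta/(2r)\}}G\,dz=o(r)\qquad\text{as } r\to0 .$$
By (ii), (iii) and (F3), for a.e.\ $z\in K_r$ in the swept ball we have $\Phi_t(z)=u(t,z)$ for $|t|\le r$. Remove from $B_R$ the points $z$ such that $\Phi_{jr}(z)\notin K_r$ for some integer $|j|\le T/r$. By (F2) they have measure $o(1)$. Outside a further null set, each $\Phi_t$ with $|t|\le T$ is a composition of at most $T/r+1$ maps that distort distances by factors in $[\frac45,\frac65]$. This proves the first claim.

Let $K$ be such a set and $|s|\le T$. For $F\in W^{1,1}(\bR^n)$ consider the function
$$(z,v)\longmapsto\one_K(z+\ve v)\,\frac{F(\Phi_s(z+\ve v))-F(\Phi_s(z))}{\ve}\qquad\text{on } K\times B_1 .$$
Take $\Phi_s(z)$ and $\Phi_s(z+\ve v)$ as new variables. The bi-Lipschitz bound then shows that its $L^1$ norm is at most $C\|DF\|_{L^1}$, uniformly in $s$ and $\ve$. As $\ve\to0$ it converges in $L^1$ to $DF(\Phi_s(z))\,D\Phi_s(z)\,v$. This is clear for smooth $F$, and it follows for all $F$ by density. Taking difference quotients in $\Phi_t(z)=z+\int_0^t(\chi X)(\Phi_s(z))\,ds$, we obtain \eqref{linear}.
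\end{proof}

\begin{lem}\label{rank}
Let $\cF$ be any finite family of DiPerna--Lions fields.
\begin{itemize}[leftmargin=25pt]
\item[(i)] If $Y\in W^{1,1}_\loc$ is a.e.\ in $\DF$, so is $[X_i,Y]$.
\item[(ii)] If $\Omega$ is a conull Borel set and $k\geq1$, then $\cH^k(\cO_\Omega(z))>0$ for a.e.\ $z$ such that $\dim\DF_z\ge k$.
\end{itemize}
\end{lem}
\begin{proof}
Limits of fields are meant locally in measure. For a.e.\ $z$ the function $s\mapsto DX(\Phi_s(z))$ is locally integrable, so $M_t(z)$ is invertible and continuous in $t$. Together with (F2) and Lusin's Theorem, this shows that $\Phi_t^*Y$ depends continuously on the pair $(t,Y)$. Hence $\Psi^*X_i$ depends continuously on the times in the composition $\Psi$. A limit of sections of $\DF$ is a section. So $\Psi^*X_i\in\DF$ a.e.\ for any real times, and each $\Psi^*$ preserves the sections of $\DF$.

(i) Write $X=X_i$ and $\Phi=\Phi^i$. By smooth approximation, for each $t$,
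$$Y\circ\Phi_t-Y=\int_0^t(DY\,X)\circ\Phi_s\,ds\qquad\text{a.e.}$$
Moreover $\frac1t\int_0^tF\circ\Phi_s\,ds\to F$ in $L^1_\loc$ as $t\to0$, for any $F\in L^1_\loc$. With \eqref{linear}, this gives $(\Phi_t^*Y-Y)/t\to[X,Y]$, which proves (i).

(ii) By countability, it suffices to consider a bounded set $A$ on which $k$ fixed fields $\Psi_l^*X_{a_l}$, $1\le l\le k$, are independent. Form the sequence of flows that performs $\Psi_1$, then $\Phi^{a_1}$ for time $0$, then $\Psi_1^{-1}$, then $\Psi_2$, and so on. Let $i_1,\dots,i_N$ be its indices and $t^o\in\bR^N$ its times. For $t\in\bR^N$ put
$$E_j(t,\cdot)=\Phi^{i_j}_{t_j}\circ\dots\circ\Phi^{i_1}_{t_1},\qquad Z_j(t,\cdot)=E_j(t,\cdot)^*X_{i_j}.$$
There are $j_1,\dots,j_k$ with $Z_{j_l}(t^o,\cdot)=\Psi_l^*X_{a_l}$. By continuity, the measure of the subset of $A$ where the $Z_{j_l}(t,\cdot)$ are dependent tends to $0$ as $t\to t^o$. By Fubini's Theorem, for a.e.\ $z\in A$ the vectors $Z_{j_l}(t,z)$ are therefore independent for a set of $t$ of positive measure.

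By Lemma \ref{lusin} and (F2), each map $(t,z)\mapsto(t,\Phi^{i_j}_{t_j}(z))$ is Lusin--Lipschitz and pulls null sets back to null sets. Hence $E_N$ is Lusin--Lipschitz, and $\p_{t_j}E_N=(D_zE_N)Z_j$ a.e., where $D_zE_N$ is invertible. Using \eqref{generic}, for a.e.\ $z\in A$ we find a set of times of positive measure on which $E_N(\cdot,z)$ is Lipschitz, takes values in $\cO_\Omega(z)$, and has independent derivatives in $t_{j_1},\dots,t_{j_k}$. We freeze the other times at suitable values and apply the area formula.
\end{proof}

\subsection{Proof of Theorem \ref{Rash}}
Let $P$ be the orthogonal projection onto $\DL$, and $k$ its rank. By Lemma \ref{rank}, $\DL\subset\DF$ a.e.\ and, for any conull Borel set $\Omega$,
\begin{equation}\label{positive}
\cH^k(\cO_\Omega(z))>0\qquad\text{for a.e.\ } z .
\end{equation}

{\it Step 1. Invariant functions.} We claim that, for $V$ open and $w\in L^\infty(V)$,
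\begin{equation}\label{ergodic}
X_iw=0\ \text{ for all } i\qquad\Longrightarrow\qquad P\nabla w_\ve\to0\ \text{ in } L^1_\loc(V).
\end{equation}
Let $X=X_i$ and $Y=X_I$ with $|I|<\mu$, and assume inductively that $Yw=0$. For $\phi\in C^\infty_c(V)$, integration by parts gives
$$-\int w_\ve\dv\big(\phi[X,Y]\big)=\int(X\cdot\nabla w_\ve)\dv(\phi Y)-\int(Y\cdot\nabla w_\ve)\dv(\phi X).$$
By (F1) the right side tends to $0$: we pair $L^2$ with $L^2$ in the first case of Definition \ref{uniform}(i), and $L^1$ with $L^\infty$ in the second. Thus $[X,Y]w=0$. So $X_Iw=0$ for all $|I|\le\mu$, and $X_I\cdot\nabla w_\ve\to0$ in $L^1_\loc(V)$ by (F1). Now \eqref{ergodic} follows from Definition \ref{uniform}(ii).

This settles the case $k=n$. Indeed, let $w$ be the characteristic function of an orbit of positive measure, which exists by \eqref{positive}. By \eqref{generic} and Lemma \ref{invariance}, $X_iw=0$. By \eqref{ergodic}, $w$ is a.e.\ constant, so the orbit is conull. From now on $k<n$, and we use the foliation constructed in \S\ref{construction}.

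\smallskip
{\it Step 2. Trajectories stay in plaques.} Let $U:B\times K\to V:=B\times\bR^d$ be one of its boxes, with the associated fields $Y_a$, and let $X=X_i$. Given a compact set $K'\subset K$, put $S=U(B\times K')$. The image under $U$ of the Lebesgue measure on $B\times K'$ has a density $\rho$, which vanishes outside $S$ and takes values in a compact interval $[c,C]\subset(0,\infty)$ on $S$. For $\phi\in C_c^\infty(V)$,
$$\int\rho\,Y_a\cdot\nabla\phi=\int_{K'}\int_B\p_{x_a}(\phi\circ U)\,dx\,dy=0 .$$
Thus $Y_a\rho=-\rho\dv Y_a$ in $V$. We apply (F1) with $\beta(0)=0$ and $\beta=1$ near $[c,C]$, and get $Y_a\one_S=0$. This means that $\int_S\dv(\phi Y_a)=0$ for all test functions $\phi$. By approximation, it holds for all bounded $\phi\in W^{1,1}$ with compact support in $V$.

Let $X^a$ be the $x$-components of $X$. The Sobolev fields $X$ and $\sum_aX^aY_a$ agree a.e.\ on $S$, so their gradients do too. Hence
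$$\int_S\dv(\phi X)=\sum_a\int_S\dv(\phi X^aY_a)=0 ,$$
that is, $X\one_S=0$ in $V$. We apply Lemma \ref{invariance} for all rational $t$, and for all $K'$ that are intersections of $K$ with closed balls of rational centre and radius. Since plaques are closed in $V$, we conclude that {\it for a.e.\ $z$ in the box, the trajectory of $X$ through $z$ stays in the plaque of $z$ until it leaves $V$, in both directions of time}.

\smallskip
{\it Step 3. Proof of {\rm(a)}.} Fix $R,T$ and an integer $R'>R+T\|X\|_\infty$. For $r=2^{-l}$ put $\tau=r/(4+4\|X\|_\infty)$. By (F2) and \eqref{lost}, the set of the $z\in B_R$ such that $\Phi^X_{j\tau}(z)\in N_{R',r}$ for some integer $|j|\le T/\tau$ has measure $O(r^{p-1})$. For almost every other $z\in B_R$, by Step 2, the arc of its trajectory with times in $[(j-1)\tau,(j+1)\tau]$ lies in a plaque, for each such $j$. Consecutive arcs overlap, so the trajectory lies in one leaf for $|t|\le T$.

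Letting $r\to0$ and then $R,T\to\infty$, we find a conull Borel set $\Omega_*$ of points whose $m$ trajectories are all contained in their leaves. This proves (a).

\smallskip
{\it Step 4. Proof of {\rm(b)}.} We may assume $\Omega\subset\Omega_*$. Take a box as in Step 2 and a point $x_o\in B$, and let $w$ be the characteristic function of the analytic set
$$\big\{U(x,y):\ U(x,y)\in\cO_\Omega(U(x_o,y))\big\}.$$
Fix $i$ and $t$. For a.e.\ $z$ whose trajectory stays in $V$ up to time $t$, the points $z$ and $\Phi^i_t(z)$ are in the same orbit. By Step 2, if one of them is in the box, they are on the same plaque. So $X_iw=0$ in $V$ by Lemma \ref{invariance}. Since the plaques are tangent to $\DL$, \eqref{ergodic} gives $\nabla_x(w_\ve\circ U)\to0$ in $L^1_\loc(B\times K)$. Hence $w\circ U$ is essentially independent of $x$.

By Fubini's Theorem, for a.e.\ $y$ and then for a.e.\ $x_o$, the orbit of $U(x_o,y)$ has either zero or full $\cH^k$-measure in the plaque of $y$. An orbit of positive measure in that plaque contains one of these points. So almost every plaque has the following property: {\it each orbit has either zero or full measure in it}.

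Let $\Omega'$ be the set of the $z\in\Omega$ that satisfy \eqref{positive} and whose leaf consists of plaques with this property. It is conull by \eqref{saturation}. For $z\in\Omega'$ the orbit $\cO_\Omega(z)$ lies in the leaf of $z$ by (a), so it has positive measure in one of its countably many plaques. It then has full measure in that plaque. Since plaques overlap in open sets, it has full measure in all the plaques of the leaf. So the orbits of two points of $\Omega'$ on the same leaf intersect, and hence coincide. \qed

\subsection{A corollary of the proof}
Uniformity, and the regularity of the longest brackets, were not used in \eqref{positive}. Thus Lemma \ref{rank} also gives the following.

\begin{cor}
Let $\cF$ be a finite family of DiPerna--Lions fields such that $X_I\in W^{1,1}_\loc$ for $|I|<\mu$, and such that the $X_I$ with $|I|\le\mu$ span $\bR^n$ at almost every point. Then, for every conull Borel set $\Omega$, at most countably many orbits cover almost all of $\bR^n$. If, in addition, every measurable set that is invariant under the flows up to null sets is null or conull, then one orbit is conull.
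\end{cor}

\section{Proof of Theorem \ref{Counter}}\label{proofCounter}
We shall construct a planar flow that realises a shear $y\mapsto y+h(y_2)e_1$, where $h$ has zero derivative a.e.\ but takes a large set of values. The distribution $\DF$ sees only the derivative of $h$, while the orbits see its values.

\subsection{A lemma on discontinuous shears}
Call a time dependent field $b(t,y)$ on $\bR^2$ {\it admissible} if it is bounded, divergence free in $y$, zero for $t\notin[0,1]$, and of class $W^{1,q}_\loc(\bR\times\bR^2)$ for all $q<\infty$. Then $\p_t+b$ is a DiPerna--Lions field. We say that $b$ {\it produces} the map $\Psi$ if, for a.e.\ $y$, the trajectory arriving at $(0,y)$ goes on to $(1,\Psi(y))$. Such a $\Psi$ is area preserving and is a bijection between conull sets.

By (F3), inverses and compositions of produced maps are produced by reversing and concatenating the fields. After a change of time, the same notion includes the flow maps of bounded divergence free fields that are Lipschitz in $(t,y)$. We write $\nabla^\perp=(-\p_2,\p_1)$.

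\begin{lem}\label{slip}
The map $y\mapsto y+\one_{\{y_2>0\}}\,e_1$ is produced by an admissible field $b_*$ that is periodic in $y_1$, vanishes for $y_2\le-C_*$, and equals $\alpha(t)e_1$ for $y_2\ge C_*$. Here $C_*$ is a constant and $\alpha$ is smooth.
\end{lem}
\begin{proof}
{\it Step 1. Collapsing a segment.} Let $\chi\in C_c^\infty(\bR^2)$ be non-negative and equal to $1$ on $[-2,2]^2$, and put $Z(\xi)=\nabla^\perp(\xi_1\xi_2\chi(\xi))$. Let $L(t)$ be smooth, positive and non-increasing on $[0,1)$, equal to $1$ near $0$ and to $e^{-1/(1-t)}$ near $1$. Define
$$b(t,y)=-L'(t)\,Z\big(y/L(t)\big)\qquad\text{for } 0\le t<1 ,$$
and $b=0$ otherwise. This field is continuous. Its derivatives are $O((1-t)^{-2})$, and at time $t$ its support has area $O(L(t)^2)$. So it is admissible.

In the variables $\xi=y/L$ and $\tau=-\log L$, its integral curves are those of $W(\xi)=\xi+Z(\xi)$. Hence it produces the map
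$$\Pi(y)=\lim_{\tau\to\infty}e^{-\tau}\Phi^W_\tau(y).$$
Once a trajectory of $W$ has left a disc about the origin containing the support of $\chi$, the expression under the limit is constant. On the axis $\xi_1=0$ we have $W=(0,(1+\chi)\xi_2)$, so the trajectory of $(0,1)$ leaves that disc. Therefore so do the trajectories of $(y_1,1)$ for $|y_1|\le\eta$, for some $\eta\in(0,1)$, and $\gamma(y_1):=\Pi(y_1,1)$ is smooth and non-zero there.

On $[-2,2]^2$ we have $W=(0,2\xi_2)$. Thus a point $y$ of $Q:=(-\eta,\eta)\times(0,1)$ reaches $(y_1,1)$ at time $-\frac12\log y_2$, and
\begin{equation}\label{cone}
\Pi(y)=\sqrt{y_2}\;\gamma(y_1)\qquad\text{for } y\in Q .
\end{equation}
On each compact subset of $Q$ we have $\Pi=e^{-\tau}\Phi^W_\tau$ for large $\tau$. So $\Pi$ is an area and orientation preserving diffeomorphism of $Q$ onto an open set.

\smallskip
{\it Step 2. Sliding along a segment.} Let $H(t,y)$ be smooth on $\{y_2\ge0\}$, zero on $\{y_2=0\}$, and supported in $y$ in a compact subset of $(-\eta,\eta)\times[0,1)$. Its Hamiltonian flow, extended by the identity to $\{y_2<0\}$, is in general discontinuous. We claim that its maps are produced by admissible fields supported in a disc about the origin whose radius $C_0$ does not depend on $H$.

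Write $H=y_2\widetilde H$ with $\widetilde H$ smooth. By \eqref{cone}, the functions $y_1$ and $y_2$ are homogeneous of degrees $0$ and $2$ in the variable $\zeta=\Pi(y)$. Therefore $H\circ\Pi^{-1}$, extended by zero outside $\Pi(Q)$, is smooth away from the origin, has gradient $O(|\zeta|)$, and has bounded second derivatives in $(t,\zeta)$. So its Hamiltonian field is Lipschitz. If $S$ is a map of its flow, then $\Pi^{-1}\circ S\circ\Pi$ is produced by an admissible field. On $Q$ this composition is the corresponding flow map of $H$. Elsewhere it is a.e.\ the identity, because $\Pi$ is a.e.\ injective. This proves the claim.

\smallskip
{\it Step 3. Sliding along a line.} We use the standard fragmentation of Hamiltonian flows. Let $H_0(y_2)$ be smooth on $[0,\infty)$ and supported in $[0,\frac12]$, with $H_0(0)=0$ and $H_0'(0)=-1$. Choose $\theta\in C^\infty_c((-\eta,\eta))$ with $\sum_{j\in\bZ}\theta(y_1-j\eta)=1$, and an integer $J>2C_0/\eta$. For $1\le i\le J$ put
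$$H^i(y)=H_0(y_2)\sum_{j\equiv i\ (\mathrm{mod}\ J)}\theta(y_1-j\eta).$$
Let $\varphi^i_t$ be the flow of $H^1+\dots+H^i$ on $\{y_2\ge0\}$, with $\varphi^0_t=\mathrm{Id}$. Then $(\varphi^{i-1}_t)^{-1}\circ\varphi^i_t$ is generated by $H^i\circ\varphi^{i-1}_t$. For $0\le t\le t_o$, with $t_o$ small, this Hamiltonian is a sum of translates, spaced $J\eta$ apart, of one Hamiltonian as in Step 2. The corresponding admissible fields have disjoint supports and can be run simultaneously.

Composing over $i$, we produce the map $\varphi^J_{t_o}(y)=y-t_oH_0'(y_2)e_1$, extended by the identity to $\{y_2<0\}$. The field used is periodic in $y_1$ and supported in a horizontal strip. Conjugating by a dilation, we produce $y\mapsto y+\psi(y_2)e_1$, where $\psi(y_2)=-H_0'(t_oy_2)$ for $y_2>0$ and $\psi=0$ for $y_2\le0$. The function $\one_{\{y_2>0\}}-\psi$ is Lipschitz, is zero for $y_2\le0$ and is $1$ for large $y_2$. We finish by composing with the Lipschitz shear flow that has this profile.
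\end{proof}

\subsection{Proof of Theorem \ref{Counter}}
{\it Step 1. A group of dimension $s$.} Groups of the following kind go back to Erd\H os and Volkmann \cite{EV}. Let
$$\Lambda=\{n_1<n_2<\dots\}=\bigcup_{l\ge0}\big\{l^2+1,\dots,l^2+\lceil s(2l+1)\rceil\big\}.$$
This set has density $s$ in $\bN$, and it equals $\bN$ if $s=1$. Fix $0<c<1/(8C_*)$. Let $E$ be the set of the sums $c\sum_ja_j2^{-n_j}$ with $a_j\in\{0,1\}$, and let $\nu$ be the law of such a sum for independent fair digits. For each $s'<s$, the measure $\nu$ gives mass $O(\rho^{s'})$ to intervals of length $\rho$. If $s=1$, it is the uniform measure on $[0,c]$.

The additive group $\Gamma$ generated by $E$ is a countable union of sets $\pm E\pm\dots\pm E$. Consider one of them, with $M$ terms. The set $\Lambda\cap[1,N]$ consists of at most $\sqrt N+1$ blocks, and the digits in a block of length $\lambda$ contribute at most $2M\cdot2^\lambda$ different values. So the set is covered by $(2M)^{\sqrt N+1}\,2^{\#(\Lambda\cap[1,N])}$ intervals of length $2cM2^{-N}$, and its upper box dimension is at most $s$. Hence $\Gamma\times\bR^2$ has Hausdorff dimension at most $2+s$.

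\smallskip
{\it Step 2. The fields.} Let $a_j(v)$ be the $j$-th binary digit of the fractional part of $v\in\bR$. Put $h=\sum_{j\ge1}h_j$, where
$$h_j(v)=\begin{cases}c\,2^{-n_{2j-1}}a_j(v)&\text{if $\lfloor v\rfloor$ is even},\\ c\,2^{-n_{2j}}a_j(v)&\text{if $\lfloor v\rfloor$ is odd}.\end{cases}$$
Then $h$ takes values in $E$, and $0\le h_j\le2c\,4^{-j}$. If $v\in(0,1)$ and $v'\in(1,2)$ are independent and uniformly distributed, then $h(v)+h(v')$ has law $\nu$.

Moreover $h'=0$ a.e. Indeed, by the Borel--Cantelli Lemma, a.e.\ $v$ has distance at least $d_j:=j^{-2}2^{-j}$ from $2^{-j}\bZ$ for all large $j$. If $d_{j+1}\le|v'-v|<d_j$, then $v$ and $v'$ share their integer part and their first $j$ digits. So $|h(v')-h(v)|\le C4^{-j}=o(d_{j+1})$.

The function $h_j$ is supported on intervals of length $2^{-j}$, separated by gaps of the same length. On each of them it is a constant $\delta\le2c\,4^{-j}$, so that $2C_*\delta<2^{-j}$. For such an interval $(v_-,v_+)$, take the field $\delta\,b_*(t,(y-v_-e_2)/\delta)$ below the line $y_2=\frac12(v_-+v_+)$, and its mirror image above it. The two halves agree near this line, and the fields of different intervals have disjoint supports. Their sum $b_j$ is admissible and produces $y\mapsto y+h_j(y_2)e_1$. By scaling and periodicity, for all $q<\infty$ and $R\geq1$,
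$$\|b_j\|_\infty\le C4^{-j},\qquad \int_0^1\int_{[-R,R]^2}|D_{t,y}b_j|^q\le C_{q,R}\;2^j\,4^{-j}.$$
We run $b_1,b_2,\dots$ one after the other in $[0,1]$, speeding up $b_j$ so that it takes time $1/(j(j+1))$. This multiplies the above bounds only by powers of $j$. So the resulting field $b$ is admissible, and it produces $y\mapsto y+h(y_2)e_1$.

Let $a(x)$ be a smooth bounded function that vanishes exactly on $[0,1]$. On $\bR^3$, with coordinates $(x,y_1,y_2)$, we set
$$X=\p_x+b(x,y),\qquad Y=a(x)\,\p_{y_2}.$$
These fields are bounded and divergence free, and they have the required regularity.

\smallskip
{\it Step 3. Straightening $X$.} Let $\Theta(x,y)$ be the point with first coordinate $x$ on the trajectory of $X$ arriving at $(0,y)$. For a.e.\ $y$ we have
\begin{equation}\label{theta}
\Theta(x,y)=(x,y)\ \text{ for } x\le0,\qquad \Theta(x,y)=(x,\,y+h(y_2)e_1)\ \text{ for } x\ge1 .
\end{equation}
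By Lemma \ref{lusin} and Fubini's Theorem, there is an increasing sequence of compact sets $K_l\subset\bR^2$, with conull union $K_\infty$, such that \eqref{theta} holds on $K_\infty$ and $\Theta$ is bi-Lipschitz on each $[-l,l]\times K_l$. So, on $\bR\times K_\infty$, the map $\Theta$ is injective and preserves Hausdorff dimension, as well as Lebesgue measure. Let $\Omega_*\subset\Theta(\bR\times K_\infty)$ be a conull Borel set on which $\Phi^X_t(\Theta(x,y))=\Theta(x+t,y)$ for all $t$, and on which $\Phi^Y$ is the classical flow.

From now on we use $\Theta$ as a system of coordinates. By \eqref{theta}, an arc of $X$, respectively of $Y$, with both ends in $\Omega_*$ acts by
\begin{equation}\label{moves}
\begin{split}
(x,y_1,y_2)&\longmapsto(x+t,\ y_1,\ y_2),\\
(x,y_1,y_2)&\longmapsto\Big(x,\ y_1+\one_{\{x>1\}}\big(h(y_2)-h(y_2+ta(x))\big),\ y_2+ta(x)\Big).
\end{split}
\end{equation}
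Since $h'=0$ a.e., in these coordinates $X=\p_x$ and $Y=a(x)\p_{y_2}$ a.e., and the differentials of the maps \eqref{moves} preserve a.e.\ the plane spanned by $\p_x$ and $\p_{y_2}$. So $\DF$ is contained in this plane. It is the whole plane, because $(\Phi^X_t)^*Y=a(x+t)\p_{y_2}$. This proves (a).

\smallskip
{\it Step 4. The orbits.} Let $\Omega\subset\Omega_*$ be a conull Borel set and $z=(x,y_1,y_2)\in\Omega$. By \eqref{moves}, $\cO_\Omega(z)\subset\bR\times(y_1+\Gamma)\times\bR$. So this orbit has dimension at most $2+s$.

For the opposite bound, consider the paths from $z$ that alternate six arcs of $X$ with five arcs of $Y$. The arcs of $X$ bring the first coordinate successively to
$$x_1<0,\quad x_2>1,\quad x_3<0,\quad x_4>1,\quad x_5<0,\quad x_6\in\bR ,$$
and the arcs of $Y$ bring the last coordinate successively to $v,w,v',w',v''$, where $v,w\in(0,1)$, $v',w'\in(1,2)$ and $v''\in\bR$. These parameters are related to the times by a diffeomorphism. So, by \eqref{generic} and Fubini's Theorem, for a.e.\ $z$ almost all of them give $\cF$-paths with corners in $\Omega$. By \eqref{moves}, the endpoint is
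$$\big(x_6,\ \ y_1-h(w)-h(w')+h(v)+h(v'),\ \ v''\big).$$
Hence, for a.e.\ $(w,w')$, the orbit of $z$ has full measure for the product of the Lebesgue measure in the first and last coordinates with the translate of $\nu$ by $y_1-h(w)-h(w')$. By the mass distribution principle, its dimension is at least $2+s$. This proves (b).

Finally, let $s=1$. To prove (c) we may assume $\Omega\subset\Omega_*$. Since $\nu$ is uniform on $[0,c]$, we can choose $(w,w')$ above with $h(w)+h(w')$ close to $c/2$. Thus, for a.e.\ $z=(x,y_1,y_2)$, the orbit of $z$ contains almost all of the slab $\bR\times(y_1-\frac c3,y_1+\frac c3)\times\bR$. Orbits whose slabs overlap coincide, and countably many of these slabs cover $\bR^3$. So one orbit is conull. \qed

\end{document}
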